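# When the Optimal Noise Is the Data: A Characterization of the Cauchy Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Contrastive Estimation (NCE) fits a density by classifying data against noise. Chehab, Gramfort and Hyvärinen showed that the data distribution is generally not the best noise, and suggested that no reasonable model is an exception. We ask what the exceptions are. The Cauchy location–scale family is one: when the normalization is estimated, the unique best design uses the data distribution as noise, in a proportion of 50%. Our main result is a converse. No smooth one-parameter model has this property. Among smooth two-parameter models with a complete Fisher metric, on any sample space, only the Cauchy family has it, up to sufficiency and reparameterization. With $k$ parameters, the property forces Efron's squared statistical curvature to be at least $k/(k-1)$, and equality characterizes one Student family. We also settle the question for location–scale, elliptical and exponential families in every dimension.

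## 1 Introduction

Noise-Contrastive Estimation (Gutmann and Hyvärinen, 2012) turns density estimation into binary classification. Its accuracy depends on the noise distribution and on the share of the sample budget spent on noise. A common rule is to make the noise resemble the data and to use equal amounts of both.

Chehab et al. (2022) tested this rule against the asymptotic variance of the estimator. When noise samples are abundant, they found that the best noise is the data density reweighted by a norm of the score. The gain over the common rule is proportional to the variance of that norm. They expected this variance to be positive in every reasonable model, and left the matter there.

This raises a question: **for which models is the common rule exactly right, whatever the true parameter?** We show the following.

1. Such models exist. They include the ordinary Cauchy family, where the gain computed by Chehab et al. is zero. The data distribution is then a global optimum at finite noise–data ratios.
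2. They are rigid. There are none with one parameter, and the Cauchy family is the only complete one with two.
3. With any number of parameters they are far from exponential families, by a sharp margin whose equality case we identify.

Section 2 recalls NCE and related work. Section 3 states the results, Section 4 discusses their limits, and Section 5 concludes. Proofs are in the Supplementary Material.

**Notation.** The model $(p_\theta)$ consists of positive probability densities on a $\sigma$-finite measure space, indexed by a connected open set $\Theta\subset\mathbb R^k$. We write $\ell_x(\theta)=\log p_\theta(x)$, $g=\partial_\theta\ell_x$ for the score, and $I_F=\mathbb E[gg^\top]$ for the Fisher information. The data density is $p_d=p_{\theta^*}$ and the noise density is $p_n$. Expectations are under the model at the parameter being considered. With $T_d$ data samples and $T_n$ noise samples, the budget is $T=T_d+T_n$, the ratio is $\nu=T_n/T_d$, and the noise proportion is $\alpha=\nu/(1+\nu)$.

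All models are assumed *regular*: each $\ell_x$ is smooth, $I_F$ is invertible, and $p_\theta$ times any product of derivatives of $\ell_x$ is dominated by an integrable function, locally uniformly in $\theta$. A model is *complete* if $I_F$ is a complete Riemannian metric on $\Theta$. Location–scale and location–scatter families are complete, since their metrics are homogeneous.

## 2 Background

### 2.1 Definition of NCE

NCE minimizes the logistic loss of the discriminator $p_\theta/(p_\theta+\nu p_n)$. We treat both standard versions. With **fixed normalization**, as in Chehab et al. (2022), the model is used as it stands. With **free normalization**, $p_\theta$ is replaced by $e^cp_\theta$ and $c$ is also estimated. The second version is the one used for energy-based models.

### 2.2 Asymptotic analysis

Let $D=p_d/(p_d+\nu p_n)$ and $w=1-D$, and put
$$a=\mathbb E[w],\qquad m=\mathbb E[wg],\qquad I=\mathbb E[wgg^\top].$$
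By Theorem 3 of Gutmann and Hyvärinen (2012), the asymptotic covariances of $\sqrt{T_d}(\hat\theta-\theta^*)$ are
$$\Sigma_{\rm fix}=I^{-1}-\alpha^{-1}I^{-1}mm^\top I^{-1},\qquad \Sigma_{\rm free}=(I-mm^\top/a)^{-1}.\tag{1}$$
The second is the $\theta$-block of the first, applied to the extended score $(g,1)$.

We measure error by the asymptotic Kullback–Leibler (KL) divergence from $p_d$ to $p_{\hat\theta}$, which does not depend on the parameterization:
$$\mathrm{KL}=\frac{R}{2T(1-\alpha)},\qquad R=\operatorname{tr}(I_F\Sigma).\tag{2}$$
As in Chehab et al. (2022), these formulae define the objective. We minimize over all noise densities, setting $R=\infty$ when an inverse in (1) does not exist. For $p_n=p_d$, both versions give $R=k/\alpha$.

We call $p_d$ *locally optimal* if $t=0$ is a local minimum of $R$ along every path $p_n=p_d(1+t\epsilon)$ with $\epsilon$ bounded and $\mathbb E\epsilon=0$.

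### 2.3 Previous work

As $\nu\to\infty$, Chehab et al. (2022) obtain the noise $p_n\propto p_d\,(g^\top I_F^{-1}g)^{1/2}$ for the KL error. Pihlaja et al. (2010) had a similar formula for a related estimator. Chehab et al. (2023) extend the analysis to free normalization, and find that the data distribution is optimal when the normalizing constant is the only unknown. Uehara et al. (2018) optimize the loss, and Lee et al. (2022) show that Gaussian noise can be exponentially inefficient. We know of no earlier classification of the models in which $p_d$ is optimal.

The geometry of our examples is known. McCullagh (1996) develops the hyperbolic structure of the Cauchy family, Letac (1986) studies its conformal version, and Auderset et al. (2005) treat the multivariate Cauchy family. Square roots of Poisson kernels are central to Besson et al. (1995).

The closest geometric result is Theorem 1.1 in the survey of Itoh and Satoh (2021). On a Damek–Ricci space, the map from points to Poisson kernels is harmonic and is a homothety for the Fisher metric. Conversely, if the Poisson kernel map of a Hadamard manifold has both properties, the kernels are exponentials of Busemann functions. That converse starts from a nonpositively curved manifold and its Poisson kernel. We start from an arbitrary statistical model, and must derive both the curvature and the form of the densities.

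## 3 Models whose optimal noise is the data

### 3.1 An example

Call a model **round at $\theta$** if
$$g^\top I_F^{-1}g=k\quad\text{almost surely},\tag{3}$$
and **round** if this holds at every $\theta$. The left side always has mean $k$, so (3) says that it does not fluctuate.

Consider the *conformal Cauchy family* on $\mathbb R^d$:
$$q_{\mu,\sigma}(z)=C_d\left(\frac{\sigma}{\sigma^2+|z-\mu|^2}\right)^d,\qquad k=d+1.\tag{4}$$
These are isotropic Student distributions with $d$ degrees of freedom. For $d=1$ they form the ordinary Cauchy family. With $y=(z-\mu)/\sigma$, the score is
$$g=\frac d\sigma\left(\frac{2y}{1+|y|^2},\ \frac{|y|^2-1}{1+|y|^2}\right).$$
The vector in parentheses is the inverse stereographic projection of $y$, whose Jacobian is proportional to $(1+|y|^2)^{-d}$. Hence **the score is uniformly distributed on a sphere**, $I_F=d^2(k\sigma^2)^{-1}\mathrm{Id}$, and the model is round.

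Since $I_F$ is scalar here, the KL error is proportional to the mean-squared error of $(\hat\mu,\hat\sigma)$. Our optimality results for (4) therefore hold under both criteria.

We say that a model **reduces to** (4) if there are a local diffeomorphism $\theta\mapsto(\mu(\theta),\sigma(\theta))$ and a statistic $z(x)$ with density $q_{\mu(\theta),\sigma(\theta)}$ such that
$$p_\theta(x)=h(x)\,q_{\mu(\theta),\sigma(\theta)}(z(x))$$
for almost every $x$ and all $\theta$. Thus $z$ is sufficient, and the model inherits its likelihood ratios from (4).

### 3.2 Theory

Roundness decides whether the data distribution is optimal.

**Theorem 1.** *Fix $\theta^*$.*

1. *If $p_d$ is locally optimal for some $\nu$, in either version of NCE, then the model is round at $\theta^*$.*
2. *If the model is round at $\theta^*$, then with free normalization $p_d$ is the unique optimal noise for every $\nu$. At a fixed budget, $(p_n,\nu)=(p_d,1)$ is the unique optimal design.*
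3. *If moreover the law of the score has no atoms, then with fixed normalization $p_d$ is the unique optimal noise for all $\nu$ above a finite threshold. The score of a complete round model has no atoms.*

Parts 1 and 2 follow the pattern of the equivalence theorem of Kiefer and Wolfowitz (1960). Part 3 needs a different argument because of the negative term in $\Sigma_{\rm fix}$. Its hypothesis on atoms cannot simply be dropped. A fair coin is round, yet noise concentrated on heads gives $R_{\rm fix}=1<1/\alpha$.

We now classify round models. At a given $\theta$, choose coordinates with $I_F=\mathrm{Id}$. Let $B_{ij}$ be the residual of $\partial_i\partial_j\ell_x$ after least-squares regression on $1,g_1,\dots,g_k$. The squared *statistical curvature* is $\gamma^2=\sum_{ij}\mathbb E B_{ij}^2$ (Efron, 1975; Amari, 1982). It is invariant under reparameterization and vanishes for exponential families.

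**Theorem 2.** *A round model has $k\ge2$ parameters, and*
$$\gamma^2(\theta)\ge\frac{k}{k-1}\qquad\text{for all }\theta.$$
*Equality holds at every $\theta$ if and only if the model reduces to the conformal Cauchy family with $d=k-1$.*

For complete models with two parameters, equality is automatic.

**Theorem 3.** *The Fisher metric of a round two-parameter model has Gaussian curvature $-2$. If the model is also complete, it reduces to the Cauchy family, and $\theta\mapsto(\mu,\sigma)$ is a diffeomorphism onto the half-plane.*

*More generally, a complete round model whose Ricci curvature is at least $-k/(k-1)$ reduces to (4) through a diffeomorphism onto the half-space.*

Together these theorems answer our question for complete models with at most two parameters.

**Corollary.** *For a complete model with $k\le2$, the following are equivalent.*

- *At every $\theta^*$, the data distribution is locally optimal for some $\nu$ and some version of NCE.*
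- *At every $\theta^*$, with free normalization, the unique optimal design is $p_n=p_d$ with 50% noise.*
- *At every $\theta^*$, with fixed normalization, $p_d$ is the unique optimal noise for all large $\nu$.*
- *The model has two parameters and reduces to the Cauchy family.*

### 3.3 Classical families

In the usual families, no restriction on dimension or curvature is needed.

**Theorem 4.**

1. *A location–scale family $\sigma^{-d}f((x-\mu)/\sigma)$ on $\mathbb R^d$ is round if and only if $f$ is an affine image of $q_{0,1}$. No symmetry of $f$ is assumed.*
2. *An elliptical family $(\det S)^{-1/2}f(S^{-1/2}(x-\mu))$, with $f$ radial and $\mu,S$ unknown, is round if and only if it is the multivariate Cauchy family.*
3. *An exponential family $p_\theta\propto h\,e^{\theta^\top\tau}$ is round at no more than one parameter value.*

Thus a Student model in dimension $d$ needs exactly $d$ degrees of freedom when its location and scale are unknown. It needs exactly one when its location and whole scatter matrix are unknown.

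### 3.4 Noise proportion

With fixed normalization, a round model may need a minimum amount of noise before $p_d$ becomes optimal. For the family (4), that amount is of order $1/k$.

**Theorem 5.** *Consider the conformal Cauchy family with fixed normalization.*

1. *If $\nu<1/k$, then $p_d$ is not locally optimal.*
2. *If $\alpha\ge12/k$, then $p_d$ is the unique optimal noise. For the ordinary Cauchy family, the same holds when $\nu\ge41$.*
3. *If $k\ge32$, then $(p_n,\nu)=(p_d,1)$ is the unique optimal design at a fixed budget.*

Part 3 gives models, in the exact setting of Chehab et al. (2022), where the common rule is right about both the distribution and the proportion.

## 4 Discussion

Smoothness matters. The Laplace location model satisfies (3) with $k=1$, and escapes Theorem 2 because its log-likelihood has a kink. We do not know whether completeness can be removed from the two-parameter characterization.

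We have not listed all round models with $k\ge3$. Independent products of round models with separate parameters are round, so (4) is not the only complete example when $k\ge4$. Uniqueness for $k=3$ remains open. The constants $12$, $32$ and $41$ in Theorem 5 are not optimized.

The classification also has a meaning in robust statistics (Hampel et al., 1986). By the Cramér–Rao bound, the influence function of a regular estimator has mean squared Fisher norm at least $k$. The supremum of that norm is therefore at least $\sqrt k$. Maximum likelihood has influence function $I_F^{-1}g$, so it attains this bound exactly in round models. Theorem 3 thus also characterizes the Cauchy family by a robustness property of maximum likelihood.

## 5 Conclusion

We asked when the data distribution is the best noise for NCE. The score must have constant length in the Fisher metric, and requiring this at every parameter leaves little freedom. The expectation of Chehab et al. (2022) is confirmed for smooth one-parameter models and for exponential families, none of which is round. Among complete two-parameter models it has exactly one exception, the Cauchy family.

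---

# Supplementary Material

## A Optimality of the Data Distribution: Proof of Theorem 1

A linear change of parameter leaves $R$ unchanged, so we take $I_F=\mathrm{Id}$ at $\theta^*$. Roundness then reads $|g|^2=k$. Put $u=I^{-1}m$, so that $R_{\rm fix}=\operatorname{tr}I^{-1}-|u|^2/\alpha$.

**Part 1.** For $p_n=p_d(1+t\epsilon)$ we have, uniformly in $x$,
$$w=\frac{\alpha(1+t\epsilon)}{1+\alpha t\epsilon}=\alpha+\alpha(1-\alpha)(t\epsilon-\alpha t^2\epsilon^2)+O(t^3).\tag{5}$$
Thus $m=O(t)$, and in both versions
$$R=\frac k\alpha-\frac t\nu\,\mathbb E[\epsilon|g|^2]+O(t^2).$$
Local optimality makes the linear term vanish for every bounded centered $\epsilon$. Hence $|g|^2$ is almost surely constant, and equals its mean $k$.

**Part 2.** Since $\mathbb E[1/D]=1+\nu$, Jensen's inequality gives $a\le\alpha$, with equality only when $p_n=p_d$. Roundness gives $\operatorname{tr}I=ka$. Therefore
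$$R_{\rm free}\ge\operatorname{tr}I^{-1}\ge\frac{k^2}{\operatorname{tr}I}=\frac ka\ge\frac k\alpha,\tag{6}$$
and $R_{\rm free}=k/\alpha$ exactly when $p_n=p_d$. The resulting error $k/(2T\alpha(1-\alpha))$ is uniquely minimized at $\alpha=1/2$.

**Part 3.** Call $p_n$ a *competitor* if $p_n\ne p_d$ and $R_{\rm fix}\le k/\alpha$. Let $\delta=\alpha-a$, and let $\lambda$ be the smallest eigenvalue of $I$.

**Lemma 1.** *Suppose the model is round at $\theta^*$. For every noise and every bounded function $f$,*
$$\big(\mathbb E[(w-\alpha)f]\big)^2\le\delta\,\mathbb E[Df^2].\tag{7}$$
*Every competitor satisfies*
$$k\lambda^2<\alpha(1-\lambda)\tag{8}$$
*and*
$$\mathbb E\big[D|g+u|^2\big]\le\frac{k+|u|^2}{\nu}.\tag{9}$$

*Proof.* Using $w-\alpha=(1-\alpha)-D$ and $\mathbb E[1/D]=1/(1-\alpha)$, we find $\mathbb E[(w-\alpha)^2/D]=\delta$. Cauchy–Schwarz gives (7).

For a competitor, the eigenvalues of $I$ lie in $(0,1)$ and $\delta>0$. Taking $f=g^\top I^{-1}u$ in (7) yields
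$$|u|^4\le\delta\,u^\top(I^{-2}-I^{-1})u\le\delta|u|^2\,\frac{1-\lambda}{\lambda^2}.$$
Together with $\operatorname{tr}I^{-1}\ge k/a$, this gives
$$0\ge R_{\rm fix}-\frac k\alpha\ge\frac\delta\alpha\left(\frac ka-\frac{1-\lambda}{\lambda^2}\right).$$
So $k\lambda^2\le a(1-\lambda)$, which implies (8).

Finally, expanding the squares shows that
$$\mathbb E\big[D|g+u|^2\big]+\mathbb E\big[w|I^{-1}g-g-u|^2\big]=\operatorname{tr}I^{-1}-k-|u|^2=R_{\rm fix}-k+\frac{|u|^2}\nu.$$
A competitor has $R_{\rm fix}-k\le k/\nu$, which proves (9). ∎

Now assume that $g$ has no atoms. Since $|g|^2=k$, this forces $k\ge2$. For a competitor, (8) then gives $\lambda<1/2$. The positive matrix $\mathrm{Id}-I$ has trace $k\,\mathbb ED$ and an eigenvalue $1-\lambda$, so
$$\mathbb ED>\frac1{2k}.\tag{10}$$

By compactness of the sphere and absence of atoms, there is $r\in(0,1]$ such that every ball of radius $r$ contains $g$ with probability at most $1/(4k)$. Outside an event of at most that probability,
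$$|g+u|^2\ge\frac{r^2}{5k}\,(k+|u|^2).$$
For $|u|\le2\sqrt k$ this follows from $|g+u|\ge r$. For $|u|>2\sqrt k$ it follows from $|g+u|\ge|u|/2$. Thus (9) implies
$$\mathbb ED\le\frac1{4k}+\frac{5k}{r^2\nu}.$$
This contradicts (10) when $\nu\ge20k^2/r^2$, so there is then no competitor. The claim about complete models is proved in Section B.1. ∎

## B Classification of Round Models: Proofs of Theorems 2 and 3

The argument has four steps:

- differentiate the roundness condition;
- show that one Hessian equation characterizes the family (4);
- obtain that equation as the equality case of the curvature bound;
- obtain it again from completeness.

We write $G$ for the Fisher metric, and $\nabla$, $\nabla^2$, $\Delta$ for its gradient, Hessian and Laplacian on $\Theta$. The standard Riemannian facts used below are in Petersen (2016).

An identity that is continuous in $\theta$, and holds for almost every $x$ at each $\theta$, holds for all $\theta$ outside a single null set of $x$. This follows by taking a countable dense subset of $\Theta$. We discard such null sets, and often write $\ell$ for $\ell_x$.

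### B.1 Consequences of roundness

Roundness says that $|\nabla\ell|^2=k$. Differentiating this once, and differentiating $\int p_\theta=1$ twice, gives
$$\nabla^2\ell(\nabla\ell,\cdot)=0,\qquad\mathbb E[\nabla^2\ell]=-G,\qquad\mathbb E[\Delta\ell]=-k.\tag{11}$$
By the first identity, the integral curves of $\nabla\ell$ are geodesics. Along them, $\ell$ increases at rate $k$.

Suppose the model is complete, and let $E_v=\{x:\nabla\ell_x(\theta^*)=v\}$. For all $x\in E_v$, the integral curve from $\theta^*$ is the same geodesic $\theta(t)$, defined for all $t$. Hence
$$1\ge\int_{E_v}p_{\theta(t)}=e^{kt}\int_{E_v}p_{\theta^*}.$$
Letting $t\to\infty$ shows that $E_v$ is null. So the score has no atoms, which completes Theorem 1.

### B.2 A Hessian equation

**Lemma 2.** *Let a model be round with $k=d+1\ge2$. It reduces to (4) if and only if, for almost every $x$,*
$$\nabla^2\ell=\frac{\mathrm d\ell\otimes\mathrm d\ell-kG}{k-1}\quad\text{on }\Theta.\tag{12}$$
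*If such a model is complete, the parameter map can be taken to be a diffeomorphism onto the half-space.*

*Proof.* Put $\hat G=(k/d^2)G$, which has the same connection as $G$, and $f_x=e^{-\ell_x/d}$. Equation (12) and roundness become, respectively,
$$\nabla^2f_x=f_x\hat G,\qquad|\mathrm df_x|_{\hat G}^2=f_x^2.\tag{13}$$
The first equation is a classical one (Tashiro, 1965).

We use the hyperboloid model of hyperbolic space, with Lorentz form $\langle\cdot,\cdot\rangle$ negative on the first coordinate. Its half-space coordinates and its future null directions are
$$Z(\mu,\sigma)=\left(\frac{\sigma^2+|\mu|^2+1}{2\sigma},\ \frac\mu\sigma,\ \frac{\sigma^2+|\mu|^2-1}{2\sigma}\right),$$
$$N(z)=(|z|^2+1,\ 2z,\ |z|^2-1),\qquad N(\infty)=(1,0,1).$$
They satisfy
$$-\langle Z,N(z)\rangle=\frac{\sigma^2+|z-\mu|^2}\sigma,\qquad-\langle Z,N(\infty)\rangle=\frac1\sigma.\tag{14}$$
For the family (4), $\hat G$ is the hyperbolic metric and $f_x$ is the restriction of a linear function to the hyperboloid. Such restrictions solve $\nabla^2f=f\hat G$. This proves the "only if" part. We now assume (12).

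*The parameter space.* Let $V$ be the vector space of solutions of $\nabla^2f=f\hat G$ on $\Theta$. At any $\theta$, the map $f\mapsto(f(\theta),\mathrm df(\theta))$ is injective, because this pair obeys a linear differential equation along every curve. It is also surjective. Indeed, the images $f_x\cdot(1,-g/d)$ span $\mathbb R^{k+1}$, since $(1,g)$ has an invertible second-moment matrix.

For $f_1,f_2\in V$, the function
$$\langle f_1,f_2\rangle=\hat G(\mathrm df_1,\mathrm df_2)-f_1f_2$$
has zero differential. It therefore defines a Lorentz form on $V$.

Let $Z(\theta)\in V$ have value $1$ and differential $0$ at $\theta$. Then $\langle Z,Z\rangle=-1$, and $f(\theta)=-\langle Z(\theta),f\rangle$ for every $f\in V$. Differentiating the last identity along a vector $v$ shows that $\mathrm dZ(v)$ has value $0$ and differential $-\hat G(v,\cdot)$ at $\theta$. Hence $\langle\mathrm dZ(v),\mathrm dZ(v)\rangle=\hat G(v,v)$.

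So $Z$ is a local isometry into one sheet of the hyperboloid, and defines a local diffeomorphism $\theta\mapsto(\mu,\sigma)$. If $\Theta$ is complete, this local isometry is a covering. It is then a diffeomorphism, because hyperbolic space is simply connected.

*The statistic.* By (13), $f_x$ is a null vector of $V$. Being a positive function, it is a positive multiple of $N(z(x))$ for a unique $z(x)\in\mathbb R^d\cup\{\infty\}$. Both $z(x)$ and the multiple are measurable, as they are determined by the value and differential of $f_x$ at one point. By (14),
$$p_\theta(x)=h_0(x)P_{\mu,\sigma}(z(x)),$$
where
$$P_{\mu,\sigma}(z)=\left(\frac\sigma{\sigma^2+|z-\mu|^2}\right)^d,\qquad P_{\mu,\sigma}(\infty)=\sigma^d.$$

*Its distribution.* Let $\rho$ be the image of $h_0(x)\,dx$ under $z$. Then $U(\mu,\sigma)=\int P_{\mu,\sigma}\,d\rho$ equals $1$ on a nonempty open set. Fix a point $Z_0$ of that set, and rescale the null vectors so that $-\langle Z_0,N\rangle=1$. This writes $U$ as an average of $(-\langle Z,N\rangle)^{-d}$ over a compact set of future null vectors. So $U$ is real-analytic, and $U=1$ on the whole half-space. Letting $\sigma\to\infty$ gives $\rho(\{\infty\})=0$.

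For a continuous, compactly supported $\chi$ on $\mathbb R^d$, we now have
$$\int\chi(\mu)\,d\mu=\int\left(\int\chi(\mu)P_{\mu,\sigma}(z)\,d\mu\right)\rho(dz).$$
As $\sigma\to0$, the inner integral tends to $\chi(z)/C_d$. For $\sigma\le1$ it is bounded by a constant times $(1+|z|^2)^{-d}$, which is $\rho$-integrable because $U(0,1)=1$. Dominated convergence gives $\rho(dz)=C_d\,dz$. Hence $z(x)$ has density $q_{\mu,\sigma}$. ∎

### B.3 Proof of Theorem 2

Use normal coordinates at $\theta$, with subscripts on $\ell$ denoting partial derivatives. Put $C_{ijl}=\mathbb E[\ell_i\ell_j\ell_l]$. The first derivatives of $G$ vanish at $\theta$, so
$$0=\partial_lG_{ij}=\mathbb E[\ell_{il}\ell_j]+\mathbb E[\ell_{jl}\ell_i]+C_{ijl}.$$
Permuting the indices gives $\mathbb E[\ell_{ij}\ell_l]=-C_{ijl}/2$. Since $\mathbb E\ell_{ij}=-\delta_{ij}$, the residual is
$$B_{ij}=\ell_{ij}+\delta_{ij}+\tfrac12\sum_lC_{ijl}\ell_l.$$

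Let $A_{ij}=\ell_i\ell_j-\delta_{ij}$. Roundness gives $\sum_{ij}A_{ij}^2=k(k-1)$. Using $\mathbb EB_{ij}=0$, the first identity in (11), and Cauchy–Schwarz, we get
$$k+\tfrac12\sum_{ijl}C_{ijl}^2=\mathbb E\sum_{ij}B_{ij}A_{ij}\le\gamma\sqrt{k(k-1)}.$$
This is impossible for $k=1$. For $k\ge2$ it gives $\gamma^2\ge k/(k-1)$.

Equality forces $C=0$ and $B=A/(k-1)$, and these give (12). If equality holds everywhere, Lemma 2 shows that the model reduces to (4).

Conversely, a model that reduces to (4) satisfies (12). It also has $C=0$, since its score is uniform on a sphere. So $B=A/(k-1)$ and $\gamma^2=k/(k-1)$. ∎

### B.4 Proof of Theorem 3

**The curvature when $k=2$.** Write $G_{ij}=\int\Phi_i\Phi_j\,dx$ with $\Phi=2\sqrt{p_\theta}$. At the center of normal coordinates, the Gaussian curvature is
$$K=\partial_1\partial_2G_{12}-\tfrac12\big(\partial_2^2G_{11}+\partial_1^2G_{22}\big)=\int(\Phi_{11}\Phi_{22}-\Phi_{12}^2)\,dx.$$
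Since $\Phi_{ij}=\sqrt{p_\theta}\,(\ell_{ij}+\ell_i\ell_j/2)$, we obtain
$$K=\mathbb E\det\big(\ell_{ij}+\tfrac12\ell_i\ell_j\big).$$
By (11), $\nabla\ell$ is an eigenvector of this matrix, with eigenvalue $|\nabla\ell|^2/2=1$. The trace is $\Delta\ell+1$, so the other eigenvalue is $\Delta\ell$. Therefore
$$K=\mathbb E[\Delta\ell]=-2.$$
In particular, the Ricci hypothesis of the theorem holds automatically when $k=2$.

**Rigidity.** Assume completeness and $\mathrm{Ric}\ge-\frac k{k-1}G$. We show that an average saturates a pointwise Laplacian bound, a pattern used for entropy rigidity by Ledrappier and Wang (2010).

Fix $x$. The field $\nabla\ell$ has constant length, so its flow exists for all time. Bochner's formula reads
$$0=\tfrac12\Delta|\nabla\ell|^2=|\nabla^2\ell|^2+G(\nabla\ell,\nabla\Delta\ell)+\mathrm{Ric}(\nabla\ell,\nabla\ell).$$
Put $y=-\Delta\ell$. By (11), the Hessian has rank at most $k-1$, so $|\nabla^2\ell|^2\ge y^2/(k-1)$. Along the flow,
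$$\dot y=|\nabla^2\ell|^2+\mathrm{Ric}(\nabla\ell,\nabla\ell)\ge\frac{y^2-k^2}{k-1}.\tag{15}$$
If $y>k$ at some point, (15) makes $y$ blow up in finite time, contradicting smoothness. Hence $y\le k$ everywhere. But $\mathbb Ey=k$ by (11), so $y\equiv k$ for almost every $x$.

Both sides of (15) now vanish, which forces $|\nabla^2\ell|^2=y^2/(k-1)$. The eigenvalues of $\nabla^2\ell$ orthogonal to $\nabla\ell$ therefore all equal $-k/(k-1)$. This is (12), and Lemma 2 finishes the proof. ∎

**Proof of the Corollary.** The first statement implies roundness by Theorem 1, and hence the fourth by Theorems 2 and 3. The fourth implies the second and third by Theorem 1. Each of those implies the first. ∎

## C Classical Families: Proof of Theorem 4

In parts 1 and 2, equivariance shows that roundness at one parameter implies roundness at all. Write $\varphi=-\log f$, and let $\psi$ be its Euclidean gradient.

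**Part 1.** If $f$ is an affine image of $q_{0,1}$, linear changes of the observation and of the parameter turn the model into (4). So it is round.

Conversely, the score at $(0,1)$ is $(\psi,\ x^\top\psi-d)$. Roundness makes a positive definite quadratic form in this vector constant. After completing the square and rescaling, the form is
$$\psi^\top M\psi+\big((x-b)^\top\psi-d\big)^2$$
for some vector $b$ and positive definite $M$. Substitute $x=b+M^{1/2}y$. From now on, let $\psi$ be the gradient in $y$ and put $s=y^\top\psi$. Then $|\psi|^2+(s-d)^2$ is constant.

In particular, $\varphi$ is Lipschitz. As $e^{-\varphi}$ is integrable, $\varphi\to\infty$ at infinity. Evaluating at a minimum of $\varphi$ shows that the constant is $d^2$. Hence
$$|\psi|^2=s(2d-s),\qquad\text{and so } s\ge0.\tag{16}$$

Consider the flow $\dot y=\psi+(s-d)y$. Differentiating (16) in $y$ shows that $\dot\psi=-(s-d)\psi$ along it. Therefore every $y_i\psi_j-y_j\psi_i$ is conserved. Also $\dot\varphi=d\cdot s\ge0$.

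Each backward orbit thus stays in a compact sublevel set of $\varphi$, and $s$ is integrable along it. Along some sequence of times $s\to0$, and then $\psi\to0$ by (16). The conserved quantities are therefore zero, so $\psi(y)$ is parallel to $y$.

On a ray from the origin, (16) now reads
$$\varphi'(r)\big[(1+r^2)\varphi'(r)-2dr\big]=0.$$
The continuous function $(1+r^2)\varphi'(r)/(2dr)$ takes values in $\{0,1\}$ for $r>0$, so it is constant. It is not $0$, because $\varphi\to\infty$. Hence $\varphi(y)=\varphi(0)+d\log(1+|y|^2)$. ∎

**Part 2.** Work at $(\mu,S)=(0,\mathrm{Id})$. Put $r=|x|^2$, $\omega=x/|x|$ and $t=x^\top\psi$, which is a function of $r$. Up to constant factors, the score has three mutually uncorrelated blocks:

- location: $tx/r$;
- scale: $t-d$;
- traceless scatter: $t(\omega\omega^\top-\mathrm{Id}/d)$, of dimension $(d-1)(d+2)/2$.

Since $\omega$ is uniform and independent of $r$, each block has scalar covariance. Therefore
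$$g^\top I_F^{-1}g=c_1\frac{t^2}r+c_2(t-d)^2+c_3t^2,\tag{17}$$
where
$$c_1=\frac d{\mathbb E[t^2/r]},\qquad c_2=\frac1{\operatorname{Var}t},\qquad c_3=\frac{(d-1)(d+2)}{2\,\mathbb Et^2}.$$

As $x\to0$, both $t$ and $t^2/r=|\psi|^2$ tend to zero. If (17) is constant, it therefore equals $c_2d^2$, and
$$t\,\big[(c_1/r+c_2+c_3)t-2dc_2\big]=0.$$
By continuity, the same factor vanishes for all $r>0$. Integrability excludes $t\equiv0$. So $t=\beta r/(r+r_0)$, with $r_0>0$ and
$$\beta(1+c_3/c_2)=2d.\tag{18}$$
Thus $f\propto(r+r_0)^{-\beta/2}$ is a Student density with $\kappa=\beta-d>0$ degrees of freedom.

For such a density, $t/\beta$ has the $\mathrm{Beta}(d/2,\kappa/2)$ distribution. Hence
$$\operatorname{Var}t=\frac{2d\kappa}{\beta+2},\qquad\mathbb Et^2=\frac{\beta d(d+2)}{\beta+2},\qquad\frac{c_3}{c_2}=\frac{(d-1)\kappa}\beta.$$
Equation (18) becomes $d+d\kappa=2d$, so $\kappa=1$.

Conversely, take $\kappa=1$ and rescale so that $r_0=1$. Then $\beta=d+1$ and $t^2/r=t(\beta-t)$. The moments above give
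$$c_1=\frac{\beta+2}\beta=c_2+c_3,\qquad c_2=\frac{\beta+2}{2d}.$$
The terms in $t$ and $t^2$ cancel in (17), leaving $d(d+3)/2=k$. ∎

**Part 3.** We adapt the uniqueness argument for optimal designs. Let $\tilde\tau=(1,\tau)$ and $M_\theta=\mathbb E_\theta[\tilde\tau\tilde\tau^\top]$. Then $\tilde\tau^\top M_\theta^{-1}\tilde\tau=1+g^\top I_F^{-1}g$. Roundness at both $\theta$ and $\theta'$ gives
$$\operatorname{tr}(M_\theta^{-1}M_{\theta'})=\operatorname{tr}(M_{\theta'}^{-1}M_\theta)=k+1.$$
The positive eigenvalues $\lambda_i$ of $M_\theta^{-1}M_{\theta'}$ thus satisfy $\sum_i(\lambda_i+\lambda_i^{-1}-2)=0$. They all equal $1$, so $M_\theta=M_{\theta'}$.

In particular $\mathbb E_\theta\tau=\mathbb E_{\theta'}\tau$, so the symmetrized KL divergence $(\theta-\theta')^\top(\mathbb E_\theta\tau-\mathbb E_{\theta'}\tau)$ vanishes. Then $(\theta-\theta')^\top\tau$ is almost surely constant. Since $I_F$ is invertible, $\theta=\theta'$. ∎

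## D Noise Proportion: Proof of Theorem 5

We keep the notation of Section A. The score is uniform on the sphere of radius $\sqrt k$. Its third moments vanish, and $\mathbb E(e^\top g)^4=3k/(k+2)<3$ for every unit vector $e$.

**Part 1.** Take $\epsilon=g_1$ in (5). Then
$$\operatorname{tr}I^{-1}=\frac k\alpha+(1-\alpha)kt^2+O(t^3),\qquad|u|^2=(1-\alpha)^2t^2+O(t^3).$$
Hence
$$R_{\rm fix}=\frac k\alpha+(1-\alpha)\left(k-\frac1\nu\right)t^2+O(t^3).$$
The quadratic coefficient is negative when $\nu<1/k$.

**Part 2.** Cauchy–Schwarz gives $mm^\top\preceq aI\preceq\alpha I$, so $\Sigma_{\rm fix}\succeq0$. Choose orthonormal vectors $e_1,\dots,e_{k-1}$ orthogonal to $u$. For every noise with $I$ invertible,
$$R_{\rm fix}\ge\sum_{i<k}e_i^\top I^{-1}e_i\ge\sum_{i<k}\frac1{e_i^\top Ie_i}\ge\frac{(k-1)^2}{ka}>\frac{k-2}a.\tag{19}$$
A competitor therefore has $\delta<2\alpha/k$.

Apply (7) to $f=(e^\top g)^2$, where $e$ is a unit eigenvector of $I$ for $\lambda$. This gives $(\alpha-\lambda)^2\le3\delta<6\alpha/k$. By (8), $\lambda<\sqrt{\alpha/k}$. Adding the two bounds,
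$$\alpha<(1+\sqrt6)\sqrt{\alpha/k},\qquad\text{so}\qquad k\alpha<7+2\sqrt6<12.$$
There is thus no competitor when $\alpha\ge12/k$.

For $k=2$, write $|g+u|^2/(2+|u|^2)=1+b\cos\phi$, with $b\in[0,1]$ and $\phi$ uniform on the circle. A competitor has $\mathbb ED>1/4$ by (10). Among functions $0\le D\le1$ with mean at least $1/4$, the quantity $\mathbb E[D(1+b\cos\phi)]$ is minimized by the indicator of $|\phi-\pi|\le\pi/4$. So (9) gives
$$\frac1\nu\ge\frac14-\frac b{\pi\sqrt2}\ge\frac14-\frac1{\pi\sqrt2}>\frac1{41}.$$
There is thus no competitor when $\nu\ge41$.

**Part 3.** By (2), we minimize $R_{\rm fix}/(1-\alpha)$, which equals $4k$ at $(p_n,\nu)=(p_d,1)$.

If $\alpha\ge12/k$, part 2 gives
$$\frac{R_{\rm fix}}{1-\alpha}\ge\frac k{\alpha(1-\alpha)}\ge4k,$$
with equality throughout only at that design.

Otherwise $\alpha<12/k\le3/8$. Then (19) and $a\le\alpha$ give
$$\frac{R_{\rm fix}}{1-\alpha}>\frac{k-2}{\alpha(1-\alpha)}>\frac{64}{15}(k-2)\ge4k,$$
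where the last step uses $k\ge32$. ∎
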